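# The Implicit Bias of Gradient Flow on Depth-Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate can decide how many layers process an input, as it does in a network with early exits. We determine what gradient flow learns in linear networks of this kind. Unless the predictors collapse onto a common lower-dimensional subspace, they converge to a cascade of support vector machines (SVMs). The shallowest context learns its ordinary SVM, and each deeper context minimizes its distance to the span of the shallower predictors. This limit is independent of the widths and the initialization, yet no regularizer on the predictors describes it. A condition on the data rules out collapse. For two contexts, we also classify the collapsed limits and show that an open set of initializations can lead to a classifier with zero margin, at any width.

## 1 Introduction

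On separable data, gradient descent takes a linear classifier to the SVM (Soudry et al., 2018). Factorizing the classifier into dense layers leaves this limit unchanged, whatever their number (Gunasekar et al., 2018; Ji and Telgarsky, 2019).

Lippl, Abbott and Chung (2022) studied generalized gated linear networks (GLNs), in which a context selects one of several linear predictors, each a homogeneous polynomial in shared weights. In their two-layer example, sharing couples the predictors through a norm that they call the GLN norm. Their framework also lets the *degree* of the polynomial depend on the context, a possibility that appears in their appendix as a technicality of rescaling. We ask what it does to the learned function: **if depth is irrelevant for one linear predictor, does a difference in depth matter for predictors that share weights?**

Our findings are the following.

- Depth orders the contexts. In the absence of collapse, each context solves an SVM problem in which all shallower predictors are free directions, and it is unaffected by deeper contexts (Theorem 3.1). We do not assume that the weights or gradients converge in direction.
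- There is no counterpart of the GLN norm. No real-valued function of the predictors, even a discontinuous one, selects this limit (Proposition 4.1).
- If one direction can serve two contexts, the network may never learn a second. The deeper context can then bend the shallower predictor and end up with zero margin itself (Theorem 4.2). For almost every two-context dataset there are at most three possible limits, each given by explicit convex programs (Corollary 4.3).

## 2 Depth-Gated Linear Networks

Consider three exits attached to one stack of layers:

$$\beta_1^T=a_1^TW_1,\qquad \beta_2^T=a_2^TW_2W_1,\qquad \beta_3^T=a_3^TW_3W_2W_1.$$

An input $x$ with context $k$ receives the output $\langle\beta_k,x\rangle$. This is a linear early-exit network (Teerapittayanon et al., 2016) with fixed gates.

More generally, a *depth-gated network* is a rooted tree whose nodes $e$ carry matrices $W_e$ of compatible sizes. The root matrix $W$ acts on $\mathbb R^D$, and the leaves are row vectors $a_1^T,\dots,a_K^T$. The predictor $\beta_k^T$ is the product of the $\nu_k$ matrices on the path from the root to leaf $k$, where

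$$2\le\nu_1<\nu_2<\dots<\nu_K.$$

This also covers a shared trunk followed by task-specific towers. Such a network is a generalized GLN with degrees $\nu_k$, and a gated deep linear network in the sense of Saxe et al. (2022).

Context $k$ has a finite, nonempty set of inputs $x_n$, $n\in I_k$, each multiplied by its label $\pm1$. The margins are $q_n=\langle\beta_k,x_n\rangle$. The weights $w$ follow the gradient flow

$$\dot w=-\nabla L,\qquad L=\sum_kL_k,\qquad L_k=\sum_{n\in I_k}\ell(q_n),$$

where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. A trajectory *fits* the data if $L<\ell(0)$ at some time.

We write $\hat v=v/\|v\|$, and $\operatorname{vol}(v_1,\dots,v_m)$ for the square root of the Gram determinant. A trajectory *collapses* if

$$\liminf_{t\to\infty}\operatorname{vol}(\hat\beta_1,\dots,\hat\beta_K)=0.$$

## 3 The Limit of Learning in Depth-Gated Networks

### 3.1 Background: Homogeneous and Non-Homogeneous Models

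When all degrees are equal, a fitting trajectory converges in direction to a stationary point of

$$\min\|w\|^2\quad\text{s.t. }q_n\ge1\text{ for all }n\tag{1}$$

(Lyu and Li, 2020; Ji and Telgarsky, 2020). Lippl et al. (2022) state this characterization for arbitrary degrees, assuming that the limit direction of $w$ has positive margin in every context. Cai et al. (2025) treat nearly homogeneous networks under a separability condition that forces a common leading degree on all examples.

Two earlier results on unequal degrees are closest to ours. Nacson et al. (2019) study norm-constrained loss minimizers for a sum of homogeneous models with disjoint weights. They find that only the shallowest model is penalized at leading order, use this to obtain an SVM with a free intercept, and conjecture further levels of minimization. Kunin et al. (2023) assign a scaling rate to each weight and give conditions under which gradient flow penalizes only the weights of highest rate. In our setting, a single matrix grows at $K$ different rates along directions chosen by the data, and all $K$ levels are needed to find the predictors.

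Finally, Do et al. (2026a,b) prove directional convergence and non-oscillation for definable gradient flows. These results show that limits exist but do not identify them.

### 3.2 A Cascade of SVMs

Let $\mathcal C_k=\{\beta:\langle\beta,x_n\rangle\ge1\text{ for }n\in I_k\}$. We define the *cascade* recursively by

$$b_k\in\arg\min_{\beta\in\mathcal C_k}\|\Pi_k\beta\|,\qquad u_k=\Pi_kb_k,\tag{2}$$

where $\Pi_k$ projects onto the orthogonal complement of $\operatorname{span}(b_1,\dots,b_{k-1})$. Thus $b_1=u_1$ is the SVM of the first context. Each $u_k$ is the shortest vector in the polyhedron $\Pi_k\mathcal C_k$, so the $u_k$ and $\Pi_k$ do not depend on the choice of minimizers.

**Theorem 3.1.** *Consider a trajectory that fits the data and does not collapse. For every $k$:*

1. *The vector $\beta_k(t)/\log t$ is bounded as $t\to\infty$, and all its limit points solve (2). For almost every dataset, the solution is unique and $\beta_k(t)/\log t\to b_k$.*
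2. *We have $u_k\ne0$, and the $k$-th right singular vector of $W$ converges to $\hat u_k$, up to sign.*
3. *Both $\|a_k\|$ and the $k$-th singular value of $W$ are asymptotic to $(\|u_k\|\log t)^{1/\nu_k}$.*

The first layer therefore learns the Gram–Schmidt basis of the predictors, in order of depth. The theorem also shows why (1) cannot describe this limit. The weights have norm of order $(\log t)^{1/\nu_1}$, so $\beta_k/\|w\|^{\nu_k}\to0$ for $k\ge2$. The limit direction of $w$ represents the zero function in every context but the first.

Collapse can be excluded by looking at the data. Let $X$ be the span of all inputs and let

$$\mathcal K_k=\{\beta\in X:\langle\beta,x_n\rangle\ge0\text{ for }n\in I_k\}.$$

We call the contexts *independent* if each $\mathcal C_k$ is nonempty and any choice of nonzero vectors, one from each $\mathcal K_k$, is linearly independent.

**Corollary 3.2.** *For independent contexts, the conclusions of Theorem 3.1 hold for every fitting trajectory. In particular, they hold if the hidden layers start at the identity and the readouts start at zero.*

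Suppose the inputs are sampled from distributions of full support and labelled by linearly independent teachers. Each $\mathcal K_k$ then shrinks to its teacher's ray, so almost surely the contexts are independent once there are enough samples.

For a small example, give context 1 the inputs $(1,\pm10)$ and context 2 the inputs $(1,1)$ and $(-1,7)$. These contexts are independent. Trained alone, at any depth, context 2 learns $(\frac12,\frac12)$. Trained together with the shallower context, it can use $b_1=(1,0)$ for free and learns $b_2=(\frac34,\frac14)$.

### 3.3 Proof Sketch

The full proof is in Appendix A. To produce a margin of order $\log t$ along a new direction, context $k$ needs $\nu_k$ factors of size $(\log t)^{1/\nu_k}$. Shallower contexts build much larger factors, so their directions can be reused at negligible cost.

The difficulty is that each context must be followed while much larger weights move in the same matrices. We first use conserved quantities and a comparison of volumes to bound the angles between the gradients of different contexts. An energy estimate, applied one depth at a time, then gives the growth rates. Finally, we track the image of $u_k$ along the $k$-th left singular vector of $W$. If $\|\Pi_k\beta_k\|/\log t$ exceeded the optimum in (2), this quantity would outgrow the singular value that bounds it. This last step adapts the idea of Ji and Telgarsky (2019) of following the first layer's alignment with the SVM direction.

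## 4 Networks with Two Contexts

### 4.1 No Regularizer Describes the Cascade

One might hope to combine the steps of (2) into a single penalty, as the GLN norm does for contexts of equal depth.

**Proposition 4.1.** *Let $K=D=2$. There is no function $\mathcal R:\mathbb R^2\times\mathbb R^2\to\mathbb R$ such that, whenever the contexts are independent and the cascade is unique, $(b_1,b_2)$ is the unique minimizer of $\mathcal R$ on $\mathcal C_1\times\mathcal C_2$.*

Vardi and Shamir (2021) proved an impossibility of this kind for a ReLU neuron under the square loss. Our proof reduces to the classical argument that a lexicographic order has no utility function (Debreu, 1954).

### 4.2 Collapse and Zero Margin

For a sign $s=\pm1$, call the contexts *$s$-compatible* if some $\zeta$ satisfies $\langle\zeta,x_n\rangle>0$ on $I_1$ and $s\langle\zeta,x_n\rangle>0$ on $I_2$. In that case, define

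$$u^s=\arg\min\|\beta\|\quad\text{s.t. }\langle\beta,x_n\rangle\ge1\text{ on }I_1,\quad s\langle\beta,x_n\rangle\ge0\text{ on }I_2.\tag{3}$$

The deeper context asks only for margin zero here. Unless $u^s=u_1$, one of its constraints is active, so the decision boundary passes through one of its training points.

**Theorem 4.2.** *Let $K=2$, with each context linearly separable.*

1. *If the contexts are $s$-compatible, every fitting trajectory with $\hat\beta_1-s\hat\beta_2\to0$ satisfies $(\hat\beta_1,\hat\beta_2)\to(\hat u^s,s\hat u^s)$.*
2. *If they are $s$-compatible and share at least two layers, this happens for a nonempty open set of initializations, whatever the widths.*
3. *If neither $u_1$ nor $-u_1$ lies in $\mathcal K_2$, and the shared layers have width at least two, then a nonempty open set of initializations fits the data without collapse.*

In the example above, replace the inputs of context 1 by the single input $(1,0)$, and take two shared layers of width at least two. All three outcomes now attract open sets. One is the cascade found before. The others are $u^+=(1,\frac17)$ and $u^-=(1,-1)$, which have zero margin on $(-1,7)$ and $(1,1)$, respectively. The same coexistence occurs whenever the inputs are linearly independent and $\langle u_1,x_n\rangle$ takes both signs on $I_2$.

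**Corollary 4.3.** *For $K=2$ and almost every dataset, $(\hat\beta_1,\hat\beta_2)$ converges along every fitting trajectory. Its limit is $(\hat b_1,\hat b_2)$, or $(\hat u^s,s\hat u^s)$ for a sign $s$ for which the contexts are compatible.*

This corollary is the only place where we use the non-oscillation theorem of Do et al. (2026b).

## 5 Discussion

Unequal depth gives weight sharing a direction. Without collapse, shallow contexts pass their predictors to deep ones and receive nothing in return, so assigning exits to tasks also decides which tasks serve as priors for which. Only the order of the depths matters, and one shared layer has the same limiting effect as many. With collapse, influence can run the other way, at the expense of both margins.

Our results concern gradient flow, linear layers and distinct depths. We have not classified collapsed limits for three or more contexts, nor decided whether zero margin can attract an open set when only one wide layer is shared. The open sets in Theorem 4.2 are constructed at large weights, and we do not estimate how often standard initializations reach them.

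## A Proofs

### A.1 Estimates for Every Fitting Trajectory

The flow exists for all time, because $\|w(t)-w(0)\|^2\le tL(0)$. We shift time so that $L(0)<\ell(0)$. All margins then remain positive.

Unless stated otherwise, $\lesssim$ and $\asymp$ hold for large $t$ with constants independent of $t$, and $\int^T$ starts at a fixed large time. We write $f\sim g$ if $f/g\to1$. Singular values are listed in decreasing order and padded with zeros.

Let $J_e$ be the set of contexts that use node $e$, and let $e^-$ be the parent of $e$. For $k\in J_e$, define *backward vectors* by $z_{k,e}=1$ at leaf $k$ and

$$z_{k,e^-}=W_e^Tz_{k,e},$$

where $z_{k,e^-}$ means $\beta_k$ if $e$ is the root. The *gains* $G_{k,e}=\|W_e^T\hat z_{k,e}\|$ multiply to $\|\beta_k\|$ along path $k$. At the root we write $z_k$ and $G_k$. Put

$$r_k=\|a_k\|,\qquad \mu_k=\sum_{n\in I_k}|\ell'(q_n)|,\qquad g_k=\sum_{n\in I_k}|\ell'(q_n)|x_n.$$

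Each context is separable, so $\|g_k\|\asymp\mu_k\asymp L_k$. If $\Phi_e$ is the product of the matrices preceding $e$, then

$$-\nabla_{W_e}L_k=z_{k,e}(\Phi_eg_k)^T,\qquad \dot W=\sum_kz_kg_k^T,\qquad r_k\dot r_k=\sum_{n\in I_k}|\ell'(q_n)|q_n.\tag{4}$$

It follows, as in Arora et al. (2018) and Du et al. (2018), that

$$\Delta_e=W_eW_e^T-\sum_{e'\text{ child of }e}W_{e'}^TW_{e'}\tag{5}$$

is constant at every non-leaf node.

**Lemma A.1.** *The following hold with a constant $C$ that depends only on the architecture and an upper bound for $\max_e\|\Delta_e\|$.*

*(a) For $k\in J_e$, we have $r_k^2-C\le G_{k,e}^2\le G_k^2+C$.*

*(b) For a non-leaf node $e$, $k\in J_e$ and a unit vector $\xi$, we have $r_k^2\langle\hat z_{k,e},\xi\rangle^2\le\|W_e^T\xi\|^2+C$.*

*(c) For $J\subseteq J_e$, we have $\sum_{m>|J|}\sigma_m(W_e)^2\le\sum_{k\in J_e\setminus J}r_k^2+C$. Moreover, $\big|\|W_e\|_F^2-\sum_{k\in J_e}r_k^2\big|\le C$.*

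*Proof.* Let $e'$ be the child of $e$ on path $k$. By (5),

$$G_{k,e'}^2\langle\hat z_{k,e},\xi\rangle^2=\langle\hat z_{k,e'},W_{e'}\xi\rangle^2\le\|W_e^T\xi\|^2+\|\Delta_e\|.$$

Taking $\xi=\hat z_{k,e}$ gives $G_{k,e'}^2\le G_{k,e}^2+\|\Delta_e\|$. The gain at the leaf is $r_k$, so (a) follows, and then (b).

For a positive semidefinite matrix $M$, the sum $\tau_m(M)$ of all but its $m$ largest eigenvalues is the minimum of $\operatorname{tr}(PM)$ over orthogonal projections $P$ of corank at most $m$. Intersecting ranges gives $\tau_{m+m'}(M+M')\le\tau_m(M)+\tau_{m'}(M')$. A bounded change in $M$ changes $\tau_m(M)$ by a bounded amount. Applying this to (5), inductively from the leaves, gives the first claim in (c). Taking traces gives the second. ∎

The next lemma uses the smoothed margin $\rho=\ell^{-1}(L)$ and the monotonicity argument of Lyu and Li (2020).

**Lemma A.2.**

*(a) The functions $r_k$ and $\rho/\|w\|^{\nu_1}$ are nondecreasing, and $q_n\ge\rho\ge\log t-O(1)$.*

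*(b) For all $p\ge0$ and $\epsilon>0$,*

$$r_k^{p+1}\dot r_k\le(1+\epsilon)\,r_k^p\mu_k\log t+O(t^{-1-\epsilon/2}).\tag{6}$$

*(c) We have $G_k\to\infty$, and every limit point of $\hat\beta_k$ lies in $\mathcal K_k$.*

*Proof.* Clearly $q_n\ge\rho\ge\rho(0)>0$, so $r_k$ increases by (4). We have $|\ell'|=\varphi\circ\ell$, with $\varphi(y)=y$ or $\varphi(y)=1-e^{-y}$. Both are subadditive, so Euler's identity gives

$$\langle w,\dot w\rangle\ge\nu_1\sum_n|\ell'(q_n)|q_n\ge\nu_1\rho|\ell'(\rho)|.$$

Hence

$$\dot\rho=\frac{\|\dot w\|^2}{|\ell'(\rho)|}\ge\frac{\langle w,\dot w\rangle^2}{\|w\|^2|\ell'(\rho)|}\ge\nu_1\rho\,\frac{d}{dt}\log\|w\|\ge\frac{\nu_1^2\rho^2|\ell'(\rho)|}{\|w\|^2}.$$

This proves the monotonicity of $\rho/\|w\|^{\nu_1}$. In particular $\|w\|\lesssim\rho$, so $\dot\rho\gtrsim e^{-\rho}$, which completes (a).

By (a), $\langle w,\dot w\rangle\lesssim t^{-1}\log t$, and so $r_k\lesssim\log t$. Splitting the last sum in (4) at $q_n=(1+\epsilon)\log t$ gives (b).

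Finally, $\log t\lesssim\|\beta_k\|\le(G_k^2+C)^{\nu_k/2}$, so $G_k\to\infty$. The restriction of $W$ to $X^\perp$ is constant by (4). The component of $\hat\beta_k=W^T\hat z_k/G_k$ in $X^\perp$ therefore tends to zero. ∎

### A.2 Proof of Theorem 3.1

In this subsection the trajectory does not collapse. Write $d_k=\|\nabla L_k\|$.

**Lemma A.3.** *We have $G_{k,e}\asymp r_k$ and $r_k^{\nu_k}\asymp\|\beta_k\|\gtrsim\log t$. For every set $J$ of contexts and all $i\ne j$,*

$$\Big\|\sum_{k\in J}\nabla L_k\Big\|\gtrsim\sum_{k\in J}d_k,\qquad |\langle\nabla L_i,\nabla L_j\rangle|\lesssim\frac{r_j}{r_i}\,d_id_j.\tag{7}$$

*Proof.* The map $W_e^T$ sends $\hat z_{k,e}$ to $G_{k,e}\hat z_{k,e^-}$. Comparing volumes gives

$$\operatorname{vol}(\hat z_{k,e^-})_{k\in J_e}\prod_{k\in J_e}G_{k,e}\le\operatorname{vol}(\hat z_{k,e})_{k\in J_e}\prod_{m\le|J_e|}\sigma_m(W_e).\tag{8}$$

Apply Lemma A.1(c) with $J$ indexing the $m-1$ largest $r_k$, for each $m$. This shows that the last product is $\lesssim\prod_{k\in J_e}(1+r_k)$.

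At the root, the volume on the left is bounded below by assumption, and the volume on the right is at most one. Thus $\prod_kG_k\lesssim\prod_k(1+r_k)$. Lemmas A.1(a) and A.2(c) give $G_k\gtrsim1+r_k$ for each factor, so $G_k\asymp1+r_k$. It follows that $r_k\to\infty$ and, by Lemma A.1(a), that $G_{k,e}\asymp r_k$ at every node. Multiplying the gains gives the claim on $\|\beta_k\|$.

Removing members from a family of unit vectors cannot decrease its volume. So (8) now shows, inductively from the root, that $\operatorname{vol}(\hat z_{k,e})_{k\in J_e}\gtrsim1$ at every node. The matrix with these columns has its least singular value bounded below. With (4), this gives the first bound in (7).

Taking $k=i$ and $\xi=\hat z_{j,e}$ in Lemma A.1(b) gives

$$|\langle\hat z_{i,e},\hat z_{j,e}\rangle|\lesssim r_j/r_i.\tag{9}$$

The second bound follows from (4), (9) and Cauchy–Schwarz over the nodes. ∎

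**Lemma A.4.** *Let $\psi(t)=1/(t\log^2t)$. For every $k$,*

$$r_k\asymp(\log t)^{1/\nu_k},\qquad L_k\lesssim r_k^2\psi,\qquad \int_t^\infty\frac{d_k^2}{r_k^2}\lesssim\psi(t),\qquad \int^Td_k\lesssim r_k(T).$$

*Proof.* We use induction on $k$. Put

$$R^2=\sum_{j\ge k}r_j^2,\qquad \mathcal L=\sum_{j\ge k}L_j,\qquad d=\sum_{j\ge k}d_j,\qquad F(t)=\sum_{i<k}\int_t^\infty\frac{d_i^2}{r_i^2}.$$

By induction $F\lesssim\psi$, with $F=0$ for $k=1$. By (7), there are positive constants such that

$$\dot{\mathcal L}\le-2cd^2+CdR\sum_{i<k}\frac{d_i}{r_i}\le-cd^2+C'R^2\sum_{i<k}\frac{d_i^2}{r_i^2}.$$

The gradient at the root gives

$$d_j\ge\|z_j\|\|g_j\|\asymp r_j^{\nu_j-1}\mu_j\gtrsim L_j\log t/r_j.\tag{10}$$

Since $R$ is nondecreasing, the energy $E=\mathcal L/R^2+C'F$ satisfies

$$\dot E\le-c\,d^2/R^2\le-c'(\log t)^2(\mathcal L/R^2)^2.\tag{11}$$

Choose a large constant $A$ with $E<A\psi$ at a fixed large time. If $E=A\psi$ at a later time, then $\mathcal L/R^2\ge A\psi/2$, and

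$$\dot E\le-\frac{c'A^2\psi}{4t}<-\frac{3A\psi}{t}\le A\dot\psi.$$

So $E$ cannot reach $A\psi$ from below. Thus $\mathcal L\lesssim R^2\psi$, and integrating (11) gives $\int_t^\infty d^2/R^2\lesssim\psi(t)$. By Cauchy–Schwarz,

$$\int_t^{2t}d\lesssim\frac{R(2t)}{\log t}.\tag{12}$$

Now integrate (6) with $p=\nu_j-1$, use (10), and apply (12) on the intervals $[T/2,T],[T/4,T/2],\dots$. For every $j\ge k$,

$$r_j(T)^{\nu_j+1}\lesssim1+\int^Td\,\log t\lesssim R(T)\log T.$$

At each time, the largest of these $r_j$ is comparable to $R$, and its degree is at least $\nu_k$. Hence $R^{\nu_k}\lesssim\log t$. With Lemma A.3, this gives $R\asymp r_k\asymp(\log t)^{1/\nu_k}$ and proves the first three claims. The fourth follows from (12) and $\sum_{m\le M}m^{1/\nu_k-1}\lesssim M^{1/\nu_k}$. ∎

In particular, $r_{k+1}/r_k\to0$. Let $(\xi_m)$ be an orthonormal eigenbasis of $WW^T$ with decreasing eigenvalues $\sigma_m^2$.

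**Lemma A.5.** *We have $\sigma_m=O(1)$ for $m>K$. For $k\le K$, with a suitable sign of $\xi_k$,*

$$\|z_k\|\sim r_k^{\nu_k-1},\qquad \sigma_k\sim r_k,\qquad \langle\hat z_k,\xi_k\rangle\to1,\qquad r_j\langle\hat z_j,\xi_k\rangle=o(r_k)\quad(j\ne k).$$

*Proof.* By (9), the family $(\hat z_{k,e})_{k\in J_e}$ is asymptotically orthonormal at every node. By Lemma A.1(c), $\sigma_m(W_e)\le(1+o(1))r_k$ when $k$ is the $m$-th element of $J_e$, and the remaining singular values are bounded.

At a node other than the root, (8) therefore gives $\prod_{J_e}G_{k,e}\le(1+o(1))\prod_{J_e}r_k$. With Lemma A.1(a), this forces $G_{k,e}\sim r_k$. Hence $\|z_k\|\sim r_k^{\nu_k-1}$.

At the root, (8) gives $\prod_{k\le K}\sigma_k\gtrsim\prod_kr_k$, so $\sigma_k\asymp r_k$. Lemma A.1(b) and $\|W^T\hat z_j\|\asymp r_j$ give

$$r_j|\langle\hat z_j,\xi_m\rangle|\lesssim1+\sigma_m,\qquad \sigma_m|\langle\hat z_j,\xi_m\rangle|\lesssim r_j.\tag{13}$$

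So $\langle\hat z_k,\xi_m\rangle\to0$ for $m\ne k$, and we can choose the sign so that $\langle\hat z_k,\xi_k\rangle\to1$.

Finally, sum over the children $e'$ of the root and use asymptotic orthonormality and (5):

$$(1-o(1))\sum_jr_j^2\langle\hat z_j,\xi_k\rangle^2\le\sum_{e'}\sum_{j\in J_{e'}}\langle\hat z_{j,e'},W_{e'}\xi_k\rangle^2\le(1+o(1))\sigma_k^2\le(1+o(1))r_k^2.$$

The term $j=k$ on the left is already $(1-o(1))r_k^2$. This proves the two remaining claims. ∎

**Identifying the limit.** For large $t$, the eigenvalues $\sigma_1^2,\dots,\sigma_K^2$ are simple, so $\xi_k$ and $v_k=W^T\xi_k/\sigma_k$ are differentiable. Assume inductively that $u_m\ne0$ and $v_m\to\hat u_m$ for $m<k$. Write

$$u=u_k,\qquad r=r_k,\qquad \nu=\nu_k,\qquad h=\frac{r^\nu}{\log t}\asymp1.$$

Expand $\beta_k=\sum_m\langle z_k,\xi_m\rangle W^T\xi_m$. The terms are orthogonal, and $\|\beta_k\|\asymp\log t$. Those with $m>k$ are $o(\log t)$. Those with $m<k$ become $o(\log t)$ after applying $\Pi_k$. Also $\Pi_kv_k-v_k\to0$, because $v_k\perp v_m$. Thus

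$$\Pi_k\beta_k/\log t=h\,v_k+o(1).\tag{14}$$

All limit points of $\beta_k/\log t$ lie in $\mathcal C_k$ by Lemma A.2(a), so

$$\liminf h\ge\|u\|.\tag{15}$$

For the reverse inequality, we differentiate $\phi=\langle\xi_k,Wu\rangle$, which is at most $\sigma_k\|u\|$. Put $\omega=1/(t\log t)$. Lemma A.4 gives $\|z_j\|\mu_j\lesssim r_j\omega$. By (4), (13) and Lemma A.5,

$$\|\dot W^T\xi_m\|\lesssim(1+\sigma_m)\omega,\qquad \langle\xi_k,\dot Wu\rangle=r^{\nu-1}\langle g_k,u\rangle+o(r\omega).\tag{16}$$

The derivative of a simple eigenvector satisfies

$$\langle\dot\xi_k,Wu\rangle=\sum_{m\ne k}\frac{\langle\dot W^T\xi_m,W^T\xi_k\rangle+\langle W^T\xi_m,\dot W^T\xi_k\rangle}{\sigma_k^2-\sigma_m^2}\,\langle W^T\xi_m,u\rangle.$$

By (16), each numerator is $O((1+\sigma_m)r\omega)$. A term with $m>k$ is therefore $O((1+\sigma_m)^2\omega/r)=o(r\omega)$. A term with $m<k$ is $O(r\omega|\langle v_m,u\rangle|)=o(r\omega)$, because $u\perp u_m$. Hence

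$$\dot\phi=r^{\nu-1}\langle g_k,u\rangle+o(r\omega).$$

Next, $\langle g_k,b_k\rangle\ge\mu_k$, and $b_k-u$ is a fixed combination of $u_1,\dots,u_{k-1}$. So

$$\langle g_k,u\rangle\ge(1-o(1))\mu_k-C\sum_{m<k}|\langle g_k,v_m\rangle|.$$

The gradient at the second node of path $k$ shows that

$$d_k\gtrsim r^{\nu-2}\|Wg_k\|\ge r^{\nu-2}\sigma_m|\langle g_k,v_m\rangle|.$$

For $m<k$, this gives $r^{\nu-1}|\langle g_k,v_m\rangle|\lesssim(r/r_m)d_k=o(d_k)$. This is the step that makes the shallower directions free. Altogether,

$$\dot\phi\ge r^{\nu-1}\mu_k-o(r\omega+d_k).$$

By Lemma A.4, $\int^T(r\omega+d_k)\lesssim r(T)$, and $r(T)\to\infty$. Integrating, and using (6) with $p=\nu-1$ and arbitrarily small $\epsilon$, we obtain

$$\int^T(h-\|u\|)\,\dot r\,dt\le o(r(T)).\tag{17}$$

Fix $\theta\in(0,1)$. At times $t\le T$ with $r(t)\ge\theta r(T)$, we have $h(t)\ge\theta^\nu h(T)$. By (15), the earlier times contribute at least $-o(r(T))$ to (17). Therefore

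$$(1-\theta)\big(\theta^\nu h(T)-\|u\|\big)\le o(1).$$

Letting $T\to\infty$ and then $\theta\to1$ gives $\limsup h\le\|u\|$. So $h\to\|u\|$, and $u\ne0$ because $h\asymp1$.

By (14), every limit point $b$ of $\beta_k/\log t$ has $\|\Pi_kb\|=\|u\|$. It therefore solves (2), and $\Pi_kb=u$. Using (14) again gives $v_k\to\hat u$, which closes the induction.

**Uniqueness.** The minimizer $b_1$ is unique. For $k\ge2$, the space $V=\ker\Pi_k$ depends only on earlier contexts. So for almost every dataset, any family of at most $\dim V$ inputs of context $k$ has linearly independent projections onto $V$.

The optimality conditions of (2) give $u_k=\sum_{n\in S}\lambda_nx_n$, with $\lambda_n>0$ and $\langle b_k,x_n\rangle=1$ on $S$. The set $S$ is nonempty because $u_k\neq0$. Since $u_k\perp V$, the projections of these inputs onto $V$ are dependent. There are thus more than $\dim V$ of them, and they span $V$.

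If $b'$ is another minimizer, then $b'-b_k\in V$, so $\sum_S\lambda_n\langle b'-b_k,x_n\rangle=0$. Every term is nonnegative and hence zero. Thus $b'=b_k$. ∎

### A.3 Proof of Corollary 3.2

By compactness, the volume is bounded below on tuples of unit vectors from $\mathcal K_1\times\dots\times\mathcal K_K$. Lemma A.2(c) then excludes collapse.

The stated initialization is the one used by Wu et al. (2019). It gives $\Delta_e=(1-j_e)I$, where $j_e$ is the number of non-leaf children of $e$. By (5) and induction from the leaves, all singular values of the square hidden layers remain at least one. The readout gradients give $-\dot L\ge\sum_k\|g_k\|^2$. This is $\gtrsim L^2$ by separability and because $\varphi(y)\gtrsim y$ on $[0,L(0)]$. So the trajectory fits the data. ∎

### A.4 Proof of Proposition 4.1

Suppose $\mathcal R$ exists. Let $\Omega_1=\{(x,y):x>2|y|\}$ and $\Omega_2=\{(x,y):y>2|x|\}$. Given $b\in\Omega_1$ and $p\in\Omega_2$, choose $\zeta\perp b$ with $\langle\zeta,p\rangle=1$, and a unit vector $p^\perp\perp p$. Consider the inputs

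$$\text{context 1: }\ b/\|b\|^2,\ \ M(1,\pm2);\qquad\text{context 2: }\ \zeta\pm\epsilon p^\perp,\ \ M(\pm2,1).$$

The inputs containing $M$ force $\mathcal K_k\subseteq\overline\Omega_k$, and their constraints hold at any given point of $\Omega_k$ once $M$ is large. The contexts are then independent, and $b_1=b$.

The second objective is proportional to $|\langle\zeta,\beta\rangle|$, and the remaining constraints read $\langle\zeta,\beta\rangle\ge1+\epsilon|\langle p^\perp,\beta\rangle|$. So $b_2=p$ uniquely. Taking $M$ large and $\epsilon$ small, we conclude for $b'\in\Omega_1$ and $p'\in\Omega_2$ that

$$\mathcal R(b,p)<\mathcal R(b',p)\ \text{ if }\langle b,b'-b\rangle>0,\qquad \mathcal R(b,p)<\mathcal R(b,p')\ \text{ if }\langle\zeta,p'\rangle>1.$$

The first inequality extends to all $b,b'\in\Omega_1$ with $\|b\|<\|b'\|$. To see this, join them by $N$ equal steps in angle and log-radius. If the total changes are $\theta$ and $\kappa>0$, each step is admissible once $e^{\kappa/N}\cos(\theta/N)>1$, which holds for large $N$.

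Now let $b^\pm=(3,\pm1)$ and $p^\pm=(\pm1,3)$. For $\alpha>0$, the second inequality gives $\mathcal R(\alpha b^\pm,p^\pm)<\mathcal R(\alpha b^\pm,p^\mp)$, since the relevant inner product is $10/8$. For $\alpha<\alpha'<\alpha''$, it follows that

$$\mathcal R(\alpha b^+,p^-)<\mathcal R(\alpha'b^-,p^-)<\mathcal R(\alpha'b^-,p^+)<\mathcal R(\alpha''b^+,p^+).$$

The nonempty open intervals $\big(\mathcal R(\alpha b^+,p^+),\mathcal R(\alpha b^+,p^-)\big)$, $\alpha>0$, are therefore pairwise disjoint. There are uncountably many, which is impossible. ∎

### A.5 Proof of Theorem 4.2

In parts 1 and 2 we may assume $s=1$, by negating $a_2$ and the inputs of context 2. Let $R^2=r_1^2+r_2^2$.

**Part 1.** For any fixed vector $\zeta$, (4) gives

$$\frac{d}{dt}\|W\zeta\|^2=2\sum_j\langle\zeta,\beta_j\rangle\langle\zeta,g_j\rangle.\tag{18}$$

First let $\zeta$ be the SVM of the pooled data plus a small positive multiple of $\sum_nx_n$. It has positive margins. It is also a combination of all inputs with positive coefficients, so it has positive inner product with every nonzero vector of $\mathcal K_1\cap\mathcal K_2$. This cone contains all limit points of $\hat\beta_1$ and $\hat\beta_2$.

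The right side of (18) is therefore $\gtrsim\sum_j\|\beta_j\|\mu_j$. Lemma A.1(a) and $\|\beta_j\|\to\infty$ give $\|\beta_j\|\gtrsim r_j^{\nu_j}$. Since $\|W\|_F\lesssim R$, we obtain $\int^Tr_j^{\nu_j}\mu_j\lesssim R(T)^2$. By (6),

$$r_j^{\nu_j+2}\lesssim R^2\log t.$$

Applied to the larger $r_j$, this gives $R^{\nu_1}\lesssim\log t$. Conversely, $\log t\lesssim\|\beta_1\|\lesssim R^{\nu_1}$. Hence $\|\beta_1\|\asymp\log t$ and $r_2^{\nu_2+2}\lesssim R^{\nu_1+2}$. In particular, $r_2=o(R)$ and $\|W\|_F\sim r_1$.

Now take $\zeta=u=u^+$. Every limit point of $\beta_1/\log t$ is feasible for (3), and $u$ is the shortest vector in that convex set. Thus

$$\langle u,\beta_1\rangle\ge(1-o(1))\|u\|^2\log t.$$

So $\langle u,\hat\beta_1\rangle\gtrsim1$, and $\langle u,\beta_2\rangle>0$ for large $t$. Also $\langle u,g_1\rangle\ge\mu_1$ and $\langle u,g_2\rangle\ge0$. By (18) and (6) with $p=0$,

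$$\|W\hat u\|^2\ge(1-o(1))r_1^2=(1-o(1))\|W\|_F^2.$$

The restriction of $W$ to $u^\perp$ thus has norm $o(r_1)$. Since $\hat\beta_1=W^T\hat z_1/G_1$ and $G_1\gtrsim r_1$, we conclude that $\hat\beta_1\to\hat u$.

**Part 2.** Let $\zeta$ be a unit vector with positive margins on both contexts, and let $A$ be large. In this part, estimates hold from time zero, with constants independent of $A$.

Set the first row of $W$ to $\sqrt2A\zeta^T$. Set the top-left entry of every other shared matrix to $\sqrt2A$, and that of every unshared matrix to $A$. All other weights are zero. Then $\Delta_e=0$, $\|w\|\asymp A$ and $\rho\gtrsim A^{\nu_1}$. Put $\tau=\|W\|_F^2-\sigma_1^2$. For a suitable $c_0>0$, the conditions

$$\|\Delta_e\|<1,\qquad \rho>c_0\|w\|^{\nu_1},\qquad R>A,\qquad \tau<\tfrac12,\qquad \langle z_1,z_2\rangle>0$$

define an open set of fitting initializations containing this point. Start in this set, and consider the maximal initial time interval on which $\tau\le1$.

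Let $H<\nu_1$ be the number of shared layers. By Lemmas A.2(a) and A.1(c),

$$R^{H+1}\lesssim\rho\lesssim\|\beta_j\|\lesssim R^H(1+r_j)^{\nu_j-H}.$$

So $r_j\gtrsim R^\eta$ for both contexts, with $\eta=1/\nu_2$.

Since $H\ge2$, the root has a single child $W'$, which is not a leaf, and $\|WW^T-W'^TW'\|<1$. Both matrices have first singular value $\asymp R$ and second singular value $O(1)$. We now track three angles.

- By Lemma A.1(b), each backward vector at $W'$ makes an angle $O(R^{-\eta})$ with the top left singular line of $W'$.
- Applying $W'^T$ multiplies the tangent of this angle by $O(1/R)$. So $z_j$ makes an angle $O(R^{-1-\eta})$ with the line of the top right singular vector $v'$ of $W'$.
- Let $Q=I-\xi_1\xi_1^T$. Applying $Q$ to $WW^Tv'=\sigma_1(W')^2v'+O(1)$ gives $\|Qv'\|=O(R^{-2})$.

By continuity and the initial condition $\langle z_1,z_2\rangle>0$, one continuous choice of $\xi_1$ satisfies

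$$\|\hat z_j-\xi_1\|\lesssim R^{-1-\eta}\qquad(j=1,2).\tag{19}$$

Let $\Lambda(t)=\int_0^t\sum_j\|z_j\|\mu_j$, so that $\|\dot W\|_F\lesssim\dot\Lambda$. The top spectral gap of $WW^T$ is of order $R^2$, so $\|\dot\xi_1\|\lesssim\dot\Lambda/R$. Since $\dot\xi_1\perp\xi_1$ and $\|QW\|\le1$,

$$\frac{d}{dt}\langle\xi_1,W\zeta\rangle\ge\sum_j\langle\xi_1,z_j\rangle\langle g_j,\zeta\rangle-O(\dot\Lambda/R)\gtrsim\dot\Lambda.$$

Hence $\Lambda\le CR$. By (19),

$$\dot\tau=2\langle QW,Q\dot W\rangle_F\lesssim R^{-1-\eta}\dot\Lambda,$$

and therefore

$$\tau(t)-\tau(0)\lesssim\int_0^\infty\max(A,y/C)^{-1-\eta}\,dy\lesssim A^{-\eta}.$$

For large $A$, $\tau$ never reaches one, so (19) holds for all time. Since $R\to\infty$, applying $W^T$ gives $\hat\beta_1-\hat\beta_2\to0$.

**Part 3.** Route context 1 through the first unit of each layer on its path, with weight $A$ and root row $A\hat u_1^T$. Route context 2 through the second unit of each shared layer and the first unit of its other layers. Give it weight $B=A^{(\nu_1+1/2)/\nu_2}=o(A)$ and root row $B\zeta^T$, where $\zeta\in\mathcal C_2$. All other weights are zero.

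As $A\to\infty$, we have $\|w\|^2\sim\nu_1A^2$ and $\rho\sim A^{\nu_1}/\|u_1\|$. So for every $\epsilon>0$, the inequality

$$(\|w\|^2/\nu_1)^{\nu_1/2}<(1+\epsilon)\|u_1\|\,\rho$$

defines a nonempty open set of fitting initializations. By Lemma A.2(a), the flow preserves this set.

The left side bounds $\|\beta_1\|$, by the inequality of arithmetic and geometric means. Since $\beta_1/\rho\in\mathcal C_1$ and $u_1$ is the shortest vector of $\mathcal C_1$,

$$\|\beta_1/\rho-u_1\|^2\le\|\beta_1/\rho\|^2-\|u_1\|^2\le(2\epsilon+\epsilon^2)\|u_1\|^2.$$

For small $\epsilon$, the vectors $\pm\hat\beta_1$ thus stay at a positive distance from $\mathcal K_2$. Lemma A.2(c) excludes collapse. ∎

### A.6 Proof of Corollary 4.3

Theorem 1.1 of Do et al. (2026b) states the following. If a $C^1$ function and a set are definable in an o-minimal structure, then the times at which a gradient trajectory of that function lies in the set form a finite union of intervals and points. The trajectory need not be bounded.

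Our loss is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Applying the theorem to the sets $\{w:\langle\hat\beta_1,\hat\beta_2\rangle>\alpha\}$, $\alpha\in\mathbb R$, shows that $\langle\hat\beta_1,\hat\beta_2\rangle$ converges. If its limit lies in $(-1,1)$, Theorem 3.1 applies.

Otherwise the limit is a sign $s$, and any limit point $\beta$ of $\hat\beta_1$ is a nonzero element of $\mathcal K_1\cap s\mathcal K_2$. For almost every dataset, any family of at most $D$ inputs is linearly independent. The inputs orthogonal to $\beta$ are then linearly independent, so a small perturbation of $\beta$ makes all the sign constraints strict. The contexts are therefore $s$-compatible, and part 1 of Theorem 4.2 applies. ∎
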